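\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Wass}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Let}{\triangleq}
\DeclareMathOperator{\Tr}{Tr}

\title{Robust Bayesian Recourse:\\ A Short Proof of the Likelihood Reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust Bayesian recourse is computed from the largest and the smallest likelihood of a point over a Wasserstein ball of Gaussian mixtures. Nguyen, Bui, Nguyen, Yue and Nguyen (2022) reduced both quantities to two-dimensional optimization problems, one for each sample. We give a single short proof of both reductions. We bound the Mahalanobis distance and the determinant of a Gaussian component from both sides, show that one explicit family attains the bounds, and take an expectation. No auxiliary optimization problem has to be solved and no coupling has to be decomposed. The proof covers every dimension, radius and query point, and it also produces the extremal mixtures.
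\end{abstract}

\section{Introduction}

A person whose loan application is rejected by a classifier may ask what to change in order to be approved. An answer to this question is called a recourse \citep{ustun2019}. Acting on it takes time, and the classifier may be retrained in the meantime. This has motivated recourses that remain valid under model shifts; see \citet{jiang2024} for a survey.

\citet{upadhyay2021} guard against such shifts by perturbing the parameters of a linear model or of a linear surrogate. \citet{nguyen2022} perturb the data instead. Their robust Bayesian recourse minimizes the worst-case posterior odds of rejection when the distribution of each class ranges over a set of Gaussian mixtures. Their main result, Theorems~5.1 and~5.2,\footnote{Statement numbers refer to arXiv:2206.10833.} evaluates this infinite-dimensional worst case through problems in two variables.

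Their proof, which is the only one we know of, rests on seven supporting results. It first separates the mixture problem into one problem per component. Then, once for the maximum and once for the minimum, it rewrites the component problem as a nested optimization over eigenbases, means and eigenvalues, and it solves the layers in turn.

\medskip\noindent\textbf{Contributions.} We prove the same two theorems without solving any of these intermediate problems.
\begin{itemize}
\item Section~\ref{sec:compute} obtains both theorems from one two-sided bound on a Gaussian density. It also identifies the ingredients that we share with the original argument and the steps that become unnecessary.
\item Appendix~\ref{sec:proofs} contains the complete proof. It uses basic facts on symmetric matrices, the triangle inequality, and the inequalities between the geometric, arithmetic and quadratic means. It invokes no result from the cited papers.
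\end{itemize}

\noindent\textbf{Notations.} The Euclidean norm is $\|\cdot\|$, and $\delta_s$ is the unit point mass at $s$. For $\sigma>0$, the set $\mathbb S^p_{\ge\sigma}$ consists of the symmetric $p\times p$ matrices $\Sigma\succeq\sigma^2I$.

\section{Wasserstein-Gaussian Mixture Ambiguity Sets}\label{sec:sets}

We recall the model of \citet{nguyen2022}. Each of the two theorems concerns a single class, so we omit the class label. Fix a dimension $p\ge1$, a smoothing level $\sigma>0$, and samples $\wh x_1,\dots,\wh x_N\in\R^p$, which need not be distinct.

A Gaussian component is a pair $\xi=(\mu,\Sigma)$ in $\Xi\Let\R^p\times\mathbb S^p_{\ge\sigma}$. Its density at $x$ is\footnote{The density displayed in Section~5.2 of \citet{nguyen2022} has $\det\Sigma$ in the denominator. This is a misprint: their theorems and proofs use the usual normalization, as we do.}
\begin{equation}\label{eq:density}
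f(x|\xi)=\frac{\psi\big(\|\Sigma^{-1/2}(x-\mu)\|\big)}{\sqrt{\det\Sigma}},
\qquad \psi(s)\Let(2\pi)^{-p/2}e^{-s^2/2}.
\end{equation}
A probability measure $\nu$ on $\Xi$, discrete or not, defines a mixture $\QQ_\nu$ with likelihood
\[
L(x,\QQ_\nu)\Let\int_\Xi f(x|\xi)\,\nu(\mathrm d\xi).
\]
The nominal mixing measure is $\wh\nu\Let N^{-1}\sum_i\delta_{\wh\xi_i}$, where $\wh\xi_i\Let(\wh x_i,\sigma^2I)$. Components are compared by the cost
\[
c\big((\mu,\Sigma),(\wh\mu,\wh\Sigma)\big)\Let
\sqrt{\|\mu-\wh\mu\|^2+\Tr\big[\Sigma+\wh\Sigma-2(\wh\Sigma^{1/2}\Sigma\wh\Sigma^{1/2})^{1/2}\big]}.
\]

\begin{definition}[Ambiguity set]\label{def:set}
The type-$\infty$ Wasserstein distance $\Wass_c(\nu,\wh\nu)$ is the infimum of $\operatorname{ess\,sup}c(\xi,\wh\xi)$ over all random pairs with $\xi\sim\nu$ and $\wh\xi\sim\wh\nu$. The ambiguity set of radius $\eps\ge0$ is
\[
\BB_\eps\Let\{\QQ_\nu:\Wass_c(\nu,\wh\nu)\le\eps\}.
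\]
\end{definition}

Transport between mixing measures under this cost was studied by \citet{chen2019} and \citet{delon2020}. More recently, \citet{dey2026} used a type-2 version in chance-constrained optimization.

\section{Computation}\label{sec:compute}

Up to a constant factor, the worst-case posterior odds at $x$ equal the largest likelihood of $x$ for the unfavorable class divided by the smallest likelihood of $x$ for the favorable class. These are called the \emph{optimistic} and the \emph{pessimistic} likelihood. Optimistic likelihoods over other ambiguity sets were computed earlier: \citet{nguyen2019} treat Fisher-Rao and Kullback-Leibler balls of Gaussians, and \citet{nguyen2020} treat a divergence between moments.

\subsection{Reformulations of the Likelihood Problems}

The next two statements are Theorems~5.1 and~5.2 of \citet{nguyen2022}. In both, $x\in\R^p$ and $\eps\ge0$ are arbitrary, and $r_i\Let\|x-\wh x_i\|$. The feasible sets are the quarter ellipses
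\[
D_k(\eps)\Let\{(a,d):a\ge0,\ d\ge\sigma,\ a^2+k(d-\sigma)^2\le\eps^2\},\qquad k\in\{1,p\}.
\]
For $(a,d)\in D_1(\eps)$, we put
\[
\tau_\eps(a,d)\Let\sigma+\sqrt{\frac{\eps^2-a^2-(d-\sigma)^2}{p-1}},
\]
with the convention $\tau_\eps\Let\sigma$ when $p=1$.

\begin{theorem}[Optimistic likelihood]\label{thm:max}
The maximum of $L(x,\cdot)$ over $\BB_\eps$ is attained and equals $N^{-1}(2\pi)^{-p/2}\sum_{i=1}^N e^{-\alpha_i}$, where
\[
\alpha_i\Let\min_{(a,d)\in D_1(\eps)}\left\{\log d+\frac{(r_i-a)^2}{2d^2}+(p-1)\log\sigma\right\}.
\]
\end{theorem}

\begin{theorem}[Pessimistic likelihood]\label{thm:min}
The minimum of $L(x,\cdot)$ over $\BB_\eps$ is attained and equals $N^{-1}(2\pi)^{-p/2}\sum_{i=1}^N e^{\beta_i}$, where
\[
\beta_i\Let\min_{(a,d)\in D_p(\eps)}\left\{-\log d-\frac{(r_i+a)^2}{2d^2}-(p-1)\log\tau_\eps(a,d)\right\}.
\]
\end{theorem}

\subsection{Sketch of the Proof}

Both objectives come from the single function
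\[
h_i(a,d,t)\Let\frac{\psi(|r_i+a|/d)}{d\,t^{p-1}}.
\]
Indeed, exponentiating shows that the summands $(2\pi)^{-p/2}e^{-\alpha_i}$ and $(2\pi)^{-p/2}e^{\beta_i}$ are, respectively,
\begin{equation}\label{eq:values}
M_i(\eps)\Let\max_{(a,d)\in D_1(\eps)}h_i(-a,d,\sigma),
\qquad
m_i(\eps)\Let\min_{(a,d)\in D_p(\eps)}h_i\big(a,d,\tau_\eps(a,d)\big).
\end{equation}

\begin{lemma}[Two-sided bound]\label{lem:bound}
If $\xi\in\Xi$ and $c(\xi,\wh\xi_i)\le\eps$, then
\[
m_i(\eps)\le f(x|\xi)\le M_i(\eps).
\]
Each of the two bounds is attained by some such $\xi$.
\end{lemma}

The density~\eqref{eq:density} decreases in two quantities, the Mahalanobis distance and the determinant. Once the length of the mean shift and one extreme eigenvalue are fixed, there is no trade-off between them, so they can be bounded separately without loss. The theorems then follow by taking the expectation of the lemma under a coupling.

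Several ingredients are not new. The triangle inequality and the extreme-eigenvalue estimate appear inside Lemmas~B.1 and~B.2 of \citet{nguyen2022}, and the extremal Gaussians are those of their Appendix~D. It is also well known that a worst-case expectation over a type-$\infty$ ball is an average of pointwise worst cases; see \citet[Proposition~6.16]{kuhn2024} and \citet{zhang2022}. The simplification lies in using these ingredients as direct bounds, which removes three parts of the original proof.
\begin{itemize}
\item \emph{The nested problems.} Their Propositions~5.4 and~5.5 each pass through a chain of equivalent problems, with inner optimizations over the orthogonal group and over a sphere. Here the inequalities~\eqref{eq:maha} and~\eqref{eq:det} serve both theorems, and attainment is checked once.
\item \emph{The ordered eigenvalue problem.} For the pessimistic likelihood, they drop the constraints that order the eigenvalues, solve the relaxation by an exchange argument (Proposition~B.3), and verify the dropped constraints. Here one line, \eqref{eq:means}, bounds the determinant. The attaining Gaussian only has to be feasible, so the order of its eigenvalues never needs checking.
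\item \emph{The reduction to finite mixtures.} Their Lemmas~5.3 and~A.1 decompose a coupling, convert essential suprema into conditions on supports, and replace each conditional measure by a point mass. Here a pointwise bound is integrated against the coupling as it stands. A limit in the radius also avoids assuming that the infimum defining $\Wass_c$ is attained.
\end{itemize}

\noindent\textbf{Conclusions.} The optimistic and pessimistic reformulations are the two sides of one elementary estimate for a Gaussian density. Appendix~\ref{sec:recovery} records what else this estimate gives: the extremal mixtures, a common feasible set for the two reduced problems, and the same formulas for other radial kernels.

\appendix

\section{Proofs of Section~\ref{sec:compute}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Write $\xi=(\mu,\Sigma)$ and $a=\|\mu-\wh x_i\|$. Let $d_1\le\dots\le d_p$ be the eigenvalues of $\Sigma^{1/2}$, all of which are at least $\sigma$. The trace in $c(\xi,\wh\xi_i)$ equals $\Tr[(\Sigma^{1/2}-\sigma I)^2]$, so
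\begin{equation}\label{eq:cost}
c(\xi,\wh\xi_i)^2=a^2+\sum_{j=1}^p(d_j-\sigma)^2.
\end{equation}
Since this is at most $\eps^2$, we have $(a,d_p)\in D_1(\eps)$ and $(a,d_1)\in D_p(\eps)$. Moreover,
\begin{gather}
\frac{|r_i-a|}{d_p}\le\|\Sigma^{-1/2}(x-\mu)\|\le\frac{r_i+a}{d_1},\label{eq:maha}\\
d_p\,\sigma^{p-1}\le\sqrt{\det\Sigma}=d_1\cdots d_p\le d_1\,\tau_\eps(a,d_1)^{p-1}.\label{eq:det}
\end{gather}
Line~\eqref{eq:maha} follows from $|r_i-a|\le\|x-\mu\|\le r_i+a$. In~\eqref{eq:det}, the lower bound follows from $d_j\ge\sigma$. The upper bound is trivial for $p=1$, and for $p\ge2$ it follows from the inequalities between means:
\begin{equation}\label{eq:means}
\Big(\prod_{j=2}^pd_j\Big)^{\frac1{p-1}}
\le\sigma+\frac{\sum_{j=2}^p(d_j-\sigma)}{p-1}
\le\sigma+\sqrt{\frac{\sum_{j=2}^p(d_j-\sigma)^2}{p-1}}
\le\tau_\eps(a,d_1).
\end{equation}
As $\psi$ decreases on $[0,\infty)$, inserting \eqref{eq:maha} and \eqref{eq:det} into \eqref{eq:density} gives
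\[
m_i(\eps)\le h_i\big(a,d_1,\tau_\eps(a,d_1)\big)\le f(x|\xi)\le h_i(-a,d_p,\sigma)\le M_i(\eps).
\]

For attainment, take a unit vector $u$ with $x-\wh x_i=r_iu$; any unit vector will do if $r_i=0$. For $a\in\R$ and $d,t\ge\sigma$, define
\begin{equation}\label{eq:family}
\xi_i(a,d,t)\Let\big(\wh x_i-au,\ d^2uu^\top+t^2(I-uu^\top)\big)\in\Xi.
\end{equation}
This component has $x-\mu=(r_i+a)u$, so its density at $x$ is $h_i(a,d,t)$. By~\eqref{eq:cost}, its squared cost is $a^2+(d-\sigma)^2+(p-1)(t-\sigma)^2$. Hence $\xi_i(-a,d,\sigma)$ and $\xi_i(a,d,\tau_\eps(a,d))$ have cost at most $\eps$ for every $(a,d)\in D_1(\eps)\supseteq D_p(\eps)$. It remains to choose for $(a,d)$ the respective optimizers in~\eqref{eq:values}, which exist by compactness.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:max} and~\ref{thm:min}]
Let $\Wass_c(\nu,\wh\nu)\le\eps$ and $\eta>\eps$. By Definition~\ref{def:set}, there is a random pair with $\xi\sim\nu$, $\wh\xi\sim\wh\nu$ and $c(\xi,\wh\xi)\le\eta$ almost surely. Apply Lemma~\ref{lem:bound} with radius $\eta$ to this pair and take expectations:
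\begin{equation}\label{eq:average}
\frac1N\sum_{i=1}^Nm_i(\eta)\le L(x,\QQ_\nu)\le\frac1N\sum_{i=1}^NM_i(\eta).
\end{equation}
The functions $m_i$ and $M_i$ are continuous on $[0,\infty)$. Indeed, after the substitution $(a,d)=(\eta v_1,\sigma+\eta v_2)$, each is the extremum of a jointly continuous function of $(\eta,v)$ over the fixed compact set $\{v\in\R^2_+:v_1^2+kv_2^2\le1\}$, with $k=p$ or $k=1$. So~\eqref{eq:average} also holds at $\eta=\eps$.

Conversely, let $\xi_i^\star$ attain $M_i(\eps)$ in Lemma~\ref{lem:bound}, and put $\nu^\star=N^{-1}\sum_i\delta_{\xi_i^\star}$. Pairing $\xi_i^\star$ with $\wh\xi_i$ shows that $\Wass_c(\nu^\star,\wh\nu)\le\eps$, and $L(x,\QQ_{\nu^\star})=N^{-1}\sum_iM_i(\eps)$. The same holds with $m_i$ in place of $M_i$. By~\eqref{eq:values}, these two averages are the values stated in the theorems.
\end{proof}

\section{Adversarial Distributions and Extensions}\label{sec:recovery}

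The following observations are read off from Appendix~\ref{sec:proofs} and are not needed for it.

\begin{remark}[Extremal mixtures]
Let $(a_i^\star,d_i^\star)$ solve the $i$-th two-dimensional problem of the relevant theorem. In the notation of~\eqref{eq:family}, the equal-weight mixture of the components $\xi_i(-a_i^\star,d_i^\star,\sigma)$ attains the optimistic likelihood. The equal-weight mixture of the components $\xi_i(a_i^\star,d_i^\star,\tau_\eps(a_i^\star,d_i^\star))$ attains the pessimistic likelihood. These are the distributions of \citet[Lemmas~D.1 and~D.2]{nguyen2022}, in a form that remains defined when $x$ coincides with a sample or with an optimal mean.
\end{remark}

\begin{remark}[A common feasible set]
Theorem~\ref{thm:min} remains true with $D_1(\eps)$ in place of $D_p(\eps)$. Enlarging the set cannot raise the minimum. It cannot lower it either, because every value of $h_i(a,d,\tau_\eps(a,d))$ on $D_1(\eps)$ is the density at $x$ of a component of cost at most $\eps$, and so is at least $m_i(\eps)$.
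\end{remark}

\begin{remark}[Other radial kernels]
The proof uses only that $\psi$ is continuous, nonnegative and nonincreasing on $[0,\infty)$. For any such profile in~\eqref{eq:density}, with the same cost $c$ on the location and scale parameters, the extreme likelihoods are still $N^{-1}\sum_iM_i(\eps)$ and $N^{-1}\sum_im_i(\eps)$. This includes Student-$t$ and Epanechnikov kernels.
\end{remark}

\end{document}
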